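\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}

\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\dist{\mathrm{dist}}
\def\bbR{\mathbb{R}}
\def\eps{\varepsilon}

\title{Minimax Optimal Variance Regularization via Inf-Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-based regularization aims to learn faster when a good model has a nearly constant loss. We determine how much faster one can learn with convex Lipschitz losses. With $n$ samples in dimension $d$, confidence $1-e^{-\beta}$, and loss variance at most $\sigma^2$ at the optimum, the minimax excess risk is, up to universal constants,
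\[
\min\Big\{\frac1{\sqrt n},\ \sigma\sqrt{\frac dn}+\frac{\sqrt d}{n}\Big\}+\sigma\sqrt{\frac\beta n}+\frac\beta n .
\]
The standard guarantees have $d\log(n)/n$ in place of $\sqrt d/n$. We show that sample variance penalization, its min-max formulation and its inf-projection formulation all incur $\Omega(d/n)$, whatever the regularization parameter. The optimal rate is attained in polynomial time by averaging Gibbs means of a convex inf-projection objective, and adapting to an unknown $\sigma$ only adds $\log\log n$ to $\beta$. For $O(\sqrt d)$-smooth losses, the optimal expected rate is attained in one pass over the data with $O(d)$ memory.
\end{abstract}

\section{Introduction}

Our subject is the stochastic convex optimization problem
\begin{align}\label{eq:problem}
\min_{\theta\in\Theta} R(\theta):=\E_z[l(\theta,z)],
\end{align}
where $\Theta$ is a convex subset of the unit ball of $\bbR^d$, each $l(\cdot,z):\Theta\to[0,1]$ is convex and $1$-Lipschitz, and we observe independent samples $z_1,\dots,z_n$. Other scales reduce to this one by a change of units. Stochastic gradient descent (SGD) has excess risk $O(1/\sqrt n)$, which is optimal in the worst case. One hopes to do better when the variance $V(\theta)=\Var_z(l(\theta,z))$ is small at a good model. Two lines of work pursue this hope.

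\textbf{Variance-based regularization.}
Maurer and Pontil \cite{MP09} proposed to minimize the empirical risk plus a multiple of the empirical standard deviation of the loss. That objective is non-convex, and Duchi and Namkoong \cite{DN19} replaced it by a convex min-max problem over a $\chi^2$-ball of sample weights. For problem (\ref{eq:problem}), both estimators satisfy, with probability $1-\delta$,
\begin{align}\label{eq:old}
R(\hat\theta)\le \min_{u\in\Theta}\Big\{R(u)+C\sqrt{\frac{V(u)\,(d\log n+\log(1/\delta))}{n}}\Big\}+C\,\frac{d\log n+\log(1/\delta)}{n}.
\end{align}
Localized versions appear in \cite{DN19,XZ20}. All of these results rest on uniform convergence and leave a remainder of order $d/n$ or more. Even when $V(u)=0$, they improve on SGD only for $n\gg d^2$.

\textbf{The inf-projection formulation.}
The min-max problem has $n$ dual variables, which makes stochastic algorithms expensive. Yan et al.\ \cite{Yan20} used a single auxiliary scalar instead. Their formulation can be written as
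\begin{align}\label{eq:yan}
\min_{\theta\in\Theta}\ \min_{y\ge0}\ \frac1n\sum_{i=1}^n\Big[l(\theta,z_i)+\frac\lambda2\big(l(\theta,z_i)-y\big)^2\Big].
\end{align}
They proved convergence to stationary points of this non-convex problem. In their experiments it matched the test error of the min-max approach in much less time. Their theory gives no bound on the risk of the computed solution.

This leaves two questions. What is the best risk guarantee that small variance can buy? And can it be obtained with the cheap updates that motivated (\ref{eq:yan})? We answer both in terms of
\begin{align}\label{eq:rate}
\eps_\delta(\sigma):=\min\Big\{\frac1{\sqrt n},\ \sigma\sqrt{\frac dn}+\frac{\sqrt d}{n}\Big\}+\sigma\sqrt{\frac{\log(1/\delta)}n}+\frac{\log(1/\delta)}n .
\end{align}
\textbf{Our contributions} are the following (see also Table~\ref{tab:1}).
\begin{itemize}
\item For $L$-smooth losses, a one-pass stochastic gradient method on a convex variant of (\ref{eq:yan}) competes with every $u$ satisfying $V(u)\le\sigma^2$. Its expected error is $O(\sigma\sqrt{d/n}+(\sqrt d+L)/n)$ (Theorem~\ref{thm:smooth}).
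\item For arbitrary convex Lipschitz losses, a polynomial-time algorithm has error $O(\eps_\delta(\sigma))$ with probability $1-\delta$ (Theorem~\ref{thm:main}). A version that does not know $\sigma$ satisfies an oracle inequality that improves (\ref{eq:old}) (Corollary~\ref{cor:adaptive}).
\item Every estimator has error $\Omega(\eps_\delta(\sigma))$, even for affine losses (Theorem~\ref{thm:lower}). The exact minimizers of the three earlier formulations have error $\Omega(d/n)$ even when $\sigma=0$, so they are suboptimal by a factor of $\sqrt d$ (Theorem~\ref{thm:existing}).
\end{itemize}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax rate jointly in $n,d,\sigma,\delta$, with no logarithmic gap. For example, if $\sigma=0$ and $n=d^2$, then SGD and (\ref{eq:old}) both guarantee about $n^{-1/2}$, while the true rate is $n^{-3/4}$.

\begin{table}[t]
\centering
\caption{Excess risk at constant confidence when the loss variance at the optimum is at most $\sigma^2$.}\label{tab:1}
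\begin{tabular}{l|l|l|l}
\toprule
Method & Convex loss & Excess risk & Computation\\
\midrule
SGD & Lipschitz & $1/\sqrt n$ & one pass\\
Variance penalization \cite{MP09} & Lipschitz & $\sigma\sqrt{d\log n/n}+d\log n/n$ & non-convex\\
Min-max formulation \cite{DN19} & Lipschitz & $\sigma\sqrt{d\log n/n}+d\log n/n$ & polynomial\\
\midrule
St-SVRG (Section~\ref{sec:smooth}) & $L$-smooth & $\sigma\sqrt{d/n}+(\sqrt d+L)/n$ & one pass\\
AGM (Section~\ref{sec:nonsmooth}) & Lipschitz & $\min\{1/\sqrt n,\ \sigma\sqrt{d/n}+\sqrt d/n\}$ & polynomial\\
Lower bound (Section~\ref{sec:lower}) & affine & $\min\{1/\sqrt n,\ \sigma\sqrt{d/n}+\sqrt d/n\}$ & any\\
\bottomrule
\end{tabular}
\end{table}

Two special cases have precedents. If one model minimizes every sample loss, a rate of $\sqrt d/n$ up to logarithms can be deduced from nested convex body chasing \cite{BKLLS20}. For linear losses, related second-order bounds are known in online learning \cite{CO18}. The general problem is different because a small variance does not make $u$ close to optimal for the individual losses. The sample gradients at $u$ may have constant variance even when $V(u)=0$. We credit the techniques that we borrow where they are used.

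\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_W$ for the projection onto $W$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $n\ge8$, $\sigma\in[0,1]$, $\delta\in(0,1/8]$ and $\beta=\log(1/\delta)$.

The square in (\ref{eq:yan}) destroys convexity because $t+t^2/2$ is not monotone. We replace $t^2/2$ by
\[
\phi(t)=\log\cosh t,\qquad\text{and put}\qquad \psi(t)=t+\phi(t).
\]
The function $\psi$ is convex, with $0\le\psi'\le2$. For a scale $s>0$ and $w=(\theta,y)\in W:=\Theta\times[0,1]$, define
\begin{align}\label{eq:f}
\rho(w;z)=\frac{l(\theta,z)-y}{s},\qquad f(w;z)=l(\theta,z)+s\,\phi(\rho(w;z))=y+s\,\psi(\rho(w;z)).
\end{align}
The last form shows that $f$ is jointly convex in $w$. Its gradient $(\psi'(\rho)\nabla l,\,1-\psi'(\rho))$ has norm at most $\sqrt5$, and $W$ has diameter at most $\sqrt5$. The inf-projection $\min_y\E f((\theta,y);z)$ is an optimized certainty equivalent in the sense of \cite{BT07}. Taking $y=R(\theta)$ shows that it is at most $R(\theta)+V(\theta)/(2s)$, so $1/s$ plays the role of $\lambda$ in (\ref{eq:yan}).

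\begin{lem}\label{lem:phi}
The function $\phi$ is even, convex and $1$-Lipschitz, and $\phi''=1-\tanh^2$. For all real $t,t_1,t_2,t_3$:
\begin{enumerate}
\item[(i)] $\frac25\min\{t^2,|t|\}\le\phi(t)\le\min\{t^2/2,|t|\}$;
\item[(ii)] $\phi(t_1+t_2+t_3)\le3(\phi(t_1)+\phi(t_2)+\phi(t_3))$;
\item[(iii)] $\phi''(t_1+t_2)\ge e^{-2|t_2|}\phi''(t_1)$.
\end{enumerate}
\end{lem}

We also use two standard facts. Let $U$ be continuous and convex on a convex body $W\subset\bbR^{k}$, let $T>0$, and let $p$ be the density on $W$ proportional to $e^{-U/T}$. Then
\begin{align}\label{eq:energy}
\E_p[U]\le\min_WU+kT
\end{align}
(see \cite{KV06} for linear $U$; Appendix~\ref{app:pre} recalls the proof). If moreover $U-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$, the Brascamp--Lieb inequality \cite{BL76} gives, for every Lipschitz $g$,
\begin{align}\label{eq:poincare}
\Var_p(g)\le\frac T\mu\,\E_p\|\nabla g\|^2 .
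\end{align}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
(i) $\Theta$ is a compact convex subset of the unit ball of $\bbR^d$ with non-empty interior.
(ii) For every $z$, the function $l(\cdot,z):\Theta\to[0,1]$ is convex and $1$-Lipschitz.
(iii) The samples $z_1,\dots,z_n$ are i.i.d.
\end{assumption}

\section{A One-Pass Stochastic Gradient Method for Smooth Losses}\label{sec:smooth}

In this section we suppose that each $l(\cdot,z)$ extends to a convex, $1$-Lipschitz, $L$-smooth function on $\bbR^d$. Then $f(\cdot;z)$ is convex and $\Lambda$-smooth on $\bbR^{d+1}$, with $\Lambda=2L+2/s$. Algorithm~\ref{alg:svrg}, called St-SVRG, applies the streaming SVRG scheme of Frostig et al.\ \cite{FGKS15} to $f$, in stages of doubling length. Each sample is read once. It costs at most two evaluations of $l$ and $\nabla l$, one projection and $O(d)$ further operations.

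\begin{algorithm}[t]
\caption{St-SVRG$(s)$}\label{alg:svrg}
\begin{algorithmic}[1]
\STATE Choose $\tilde w\in W$ and set $\eta=1/(128\Lambda)$
\FOR{$k=1,\dots,\lfloor\log_2n\rfloor-2$}
\STATE Set $b=2^k$ and $w_1=\tilde w$; let $\hat g$ be the average of $\nabla f(\tilde w;z)$ over $b$ fresh samples
\FOR{$t=1,\dots,b$}
\STATE Draw a fresh $z$ and set $w_{t+1}=\Pi_W\big[w_t-\eta\,(\nabla f(w_t;z)-\nabla f(\tilde w;z)+\hat g)\big]$
\ENDFOR
\STATE $\tilde w\leftarrow\frac1b\sum_{t=1}^bw_{t+1}$
\ENDFOR
\STATE \textbf{Output} the $\theta$-component $\hat\theta$ of $\tilde w$
\end{algorithmic}
\end{algorithm}

The analyses of such schemes in \cite{FGKS15,JP26} assume strong convexity, which we do not have. We proceed in three steps. Lemma~\ref{lem:growth} shows that the penalty creates curvature in the directions in which the gradient is noisy. Lemma~\ref{lem:noise} uses this curvature to bound the effect of the noise. Proposition~\ref{prop:stage} then gives a contraction for each stage.

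Let $\Phi(w)=\E f(w;z)$, let $w_*=(\theta_*,y_*)$ minimize $\Phi$ over $W$, and put
\[
\Delta(w)=\Phi(w)-\Phi(w_*),\quad \rho_*=\rho(w_*;z),\quad q=\Pr(|\rho_*|>1),\quad \alpha=\mathbf 1\{|\rho_*|\le1\}\,(\nabla l(\theta_*,z),-1).
\]

\begin{lem}\label{lem:growth}
For every $w=(\theta,y)\in W$,
\[
\Delta(w)\ge\frac s8\,\E\,\phi\Big(\frac{\langle\alpha,w-w_*\rangle}{s}\Big)
\qquad\text{and}\qquad
sq\le20\,\big[\Phi(w)-R(\theta)+\Delta(w)\big].
\]
\end{lem}

This growth is quadratic only within distance about $s$ of $w_*$, and $s$ will be as small as $1/\sqrt d$. The next lemma shows that such local curvature is enough. Its proof adds the samples one at a time and uses the self-concordance property in Lemma~\ref{lem:phi}(iii) (cf.\ \cite{Bach10}).

\begin{lem}\label{lem:noise}
Let $e_*=\frac1b\sum_{i=1}^b\nabla f(w_*;z_i)-\nabla\Phi(w_*)$. Then
\[
\E\max_{w\in W}\Big\{\langle e_*,w_*-w\rangle-\frac14\Delta(w)\Big\}\le C\,\frac{ds+1/s}{b}+C\sqrt{\frac qb}.
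\]
\end{lem}

\begin{prop}\label{prop:stage}
A stage of length $b$ started at a fixed $\tilde w$ returns a point $\bar w$ with
\[
\E\Delta(\bar w)\le\frac14\Delta(\tilde w)+C\,\frac{\Lambda+ds}{b}+C\sqrt{\frac qb}.
\]
\end{prop}

\begin{thm}\label{thm:smooth}
Under the smoothness condition of this section, for every $s>0$ the output of Algorithm~\ref{alg:svrg} satisfies
\[
\E R(\hat\theta)\le\min_{u\in\Theta}\Big\{R(u)+\frac{V(u)}{2s}\Big\}+C\,\frac{L+ds+1/s}{n}.
\]
In particular, with $s=\sqrt{(n\sigma^2+1)/d}$, every $u\in\Theta$ with $V(u)\le\sigma^2$ satisfies
\[
\E R(\hat\theta)-R(u)\le C\Big(\sigma\sqrt{\frac dn}+\frac{\sqrt d+L}{n}\Big).
\]
\end{thm}

\textbf{Remark.} Suppose $L=O(\sqrt d)$. By Theorem~\ref{thm:lower}, this bound is optimal when $d\le n$ and $d\sigma^2\le1$. In all other cases plain SGD is optimal. So one pass and $O(d)$ memory always suffice for such losses.

\section{Optimal Algorithms for Non-Smooth Losses}\label{sec:nonsmooth}

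We now drop smoothness and ask for a bound that holds with high probability. Without smoothness, deleting one sample can move a minimizer across a kink of that sample's loss. We therefore replace minimization by integration. For a sample $S=(z_1,\dots,z_t)$, a temperature $T>0$ and a ridge parameter $\mu$, let
\[
U_S(w)=\sum_{i=1}^tf(w;z_i)+\frac\mu2\|w\|^2,\qquad p_S(w)\propto e^{-U_S(w)/T}\ \text{ on }W,\qquad \theta_S=\E_{(\theta,y)\sim p_S}[\theta].
\]
Algorithm~\ref{alg:agm}, called AGM (averaged Gibbs means), averages these points. Gibbs measures with a ridge term are familiar from private optimization \cite{GLL22}, where $\sqrt d/n$ arises as the price of privacy \cite{BST14}.

\begin{algorithm}[t]
\caption{AGM$(\sigma,\delta)$}\label{alg:agm}
\begin{algorithmic}[1]
\IF{$\sigma\sqrt{d/n}+\sqrt d/n\le1/\sqrt n$}
\STATE $s=\sqrt{(n\sigma^2+1)/(d+\beta)}$, \ $T=2000\,s$, \ $\mu=2000/s$ \hfill (setting I)
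\ELSE
\STATE $s=\sqrt{(n\sigma^2+1)/\beta}$, \ $T=\sqrt n/d$, \ $\mu=\sqrt n$ \hfill (setting II)
\ENDIF
\STATE \textbf{Output} $\hat\theta=\frac1m\sum_{t=m+1}^{2m}\theta_{(z_1,\dots,z_{t-1})}$, where $m=\lfloor n/2\rfloor$
\end{algorithmic}
\end{algorithm}

The analysis rests on a leave-one-out inequality that holds for every sample. Fix $S$ and a comparator $u\in\Theta$, and write
\[
x_i(w)=\frac{l(\theta,z_i)-l(u,z_i)}s,\qquad\rho_i(w)=\rho(w;z_i),\qquad a_i=\frac{l(u,z_i)-R(u)}s .
\]
The first lemma shows that $p_S$ competes with $u$ on the sample, with a margin to spare.

\begin{lem}\label{lem:margin}
For all $s,T>0$ and $\mu\ge0$,
\[
\sum_{i=1}^t\E_{p_S}\Big[x_i+\frac{\phi(x_i)+\phi(\rho_i)}{22}\Big]\le2\sum_{i=1}^t\phi(a_i)+\frac{2(\mu+(d+1)T)}s .
\]
\end{lem}

The second lemma bounds the cost of deleting $z_i$. Part (a) is the usual uniform stability bound. Part (b) is the key step. It bounds the cost by the margin that Lemma~\ref{lem:margin} provides for that same sample, so the total cost cancels.

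\begin{lem}\label{lem:delete}
Let $\chi(x)=x+\phi(x)/44$ and $\mathcal D_i=\E_{p_{S\setminus i}}[\chi(x_i)]-\E_{p_S}[\chi(x_i)]$.
\begin{enumerate}
\item[(a)] For all $s,T,\mu>0$, we have $\mathcal D_i\le5/(\mu s)$.
\item[(b)] If $T=2000s$, and either $\mu=2000/s$ or $s\ge1$, then $\mathcal D_i\le\frac1{44}\E_{p_S}[\phi(x_i)+\phi(\rho_i)]$.
\end{enumerate}
\end{lem}

Put $B=110(1+s)$. Let $\omega=0$ under the conditions of part (b), and $\omega=5/\mu$ otherwise.

\begin{prop}\label{prop:loo}
Let $\xi_i=l(\theta_{S\setminus i},z_i)-l(u,z_i)$. For every sample $S$ of size $t$,
\[
\frac1t\sum_{i=1}^t\Big(\xi_i+\frac{\xi_i^2}B\Big)\le\frac2t\Big(\sum_{i=1}^ts\,\phi(a_i)+\mu+(d+1)T\Big)+\omega .
\]
\end{prop}

We convert this into a risk bound with the backward and forward martingales of Aden-Ali et al.\ \cite{ACSZ23}. As in \cite{HZC23}, the quadratic term pays for the fluctuations. This gives our main result.

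\begin{thm}\label{thm:main}
Fix $u\in\Theta$ with $V(u)\le\sigma^2$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:agm} satisfies
\[
R(\hat\theta)-R(u)+\frac1{4B}\,\E_z\big[(l(\hat\theta,z)-l(u,z))^2\big]\le C\,\eps_\delta(\sigma).
\]
In particular, $R(\hat\theta)\le R(u)+C\eps_\delta(\sigma)$.
\end{thm}

The quadratic term also lets us choose $\sigma$ from the data. Let $K=\lceil\log_2n\rceil$ and $\delta'=\delta/(4K+4)$. Run AGM$(2^{-k},\delta')$ on the first $\lfloor n/2\rfloor$ samples for $k=0,\dots,K$. Among the outputs, return one that minimizes
\[
\bar l(\theta)+\sqrt{2\widehat V(\theta)\log(2/\delta')/n'},
\]
where $\bar l$ and $\widehat V$ are the sample mean and the unbiased sample variance of the loss on the remaining $n'$ samples.

\begin{cor}\label{cor:adaptive}
With probability at least $1-\delta$, the selected point $\hat\theta$ satisfies
\[
R(\hat\theta)\le\min_{u\in\Theta}\Big\{R(u)+C\,\eps_{\delta'}\big(\sqrt{V(u)}\big)\Big\}.
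\]
\end{cor}

\textbf{Remark (computation).} Each $\theta_S$ is the mean of a log-concave density. Suppose we have a membership oracle for $\Theta$ and a ball of inverse-polynomial radius inside it. Then all the means can be computed to accuracy $1/n$, with probability $1-\delta$, in time polynomial in $n,d,\beta$ \cite{LV06}. This changes every loss by at most $1/n$, which does not affect the rates.

\textbf{Remark (large Lipschitz constants).} The bound (\ref{eq:old}) depends only logarithmically on the Lipschitz constant and the radius of $\Theta$. When these are large, take $\mu=0$, $s=1+\sigma\sqrt{n/(d+\beta)}$ and $T=2000s$. The proof then uses neither of them, and (\ref{eq:master}) below gives $C(\sigma\sqrt{(d+\beta)/n}+(d+\beta)/n)$.

\section{Lower Bounds for Variance Regularization}\label{sec:lower}

We first show that every term of (\ref{eq:rate}) is necessary. In this section $\Theta$ is the unit ball.

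\begin{thm}\label{thm:lower}
Let $\beta\le n$. Consider any estimator $\hat\theta\in\Theta$, possibly randomized and possibly depending on $l,\sigma,\delta$. There is an instance satisfying Assumption~\ref{ass}, with affine losses and a risk minimizer $u$ with $V(u)\le\sigma^2$, such that
\[
\Pr\big(R(\hat\theta)-R(u)\ge c\,\eps_\delta(\sigma)\big)>\delta .
\]
There is also such an instance with $\E R(\hat\theta)-R(u)\ge c\min\{1/\sqrt n,\ \sigma\sqrt{d/n}+\sqrt d/n\}$.
\end{thm}

Next we show that the term $d/n$ in (\ref{eq:old}) comes from the estimators themselves. Call $\Omega:[0,1]^n\to\bbR$ a \emph{dispersion-penalized mean} if $\Omega(v)\ge\frac1n\sum_iv_i$ for all $v$, with equality for constant vectors. The objectives of \cite{MP09}, \cite{DN19} and (\ref{eq:yan}) have the form $\Omega(l(\theta,z_1),\dots,l(\theta,z_n))$ for every value of their parameters.

\begin{thm}\label{thm:existing}
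Let $n\ge d\ge13$. There is an instance satisfying Assumption~\ref{ass} whose risk minimizer $u$ has $V(u)=0$, and for which the following holds with probability at least $1/2$. For every dispersion-penalized mean $\Omega$, the function $\theta\mapsto\Omega(l(\theta,z_1),\dots,l(\theta,z_n))$ has a unique minimizer $\hat\theta$, and
\[
R(\hat\theta)-R(u)\ge c\,d/n .
\]
\end{thm}

The event does not depend on $\Omega$, so choosing the regularization parameter from the data does not help. The construction uses Feldman's packing \cite{Fel16} and the idea of Burla and Livni \cite{BL26} of making the minimizer encode the sample; see also \cite{CLY24} on the $d/n$ term for empirical risk minimization. What we add is that the loss has zero variance at $u$ and zero sample variance at $\hat\theta$.

\section{Conclusion}

For convex Lipschitz losses, the minimax rate of learning with small loss variance is (\ref{eq:rate}). The earlier formulations of variance regularization miss it by a factor of up to $\sqrt d$. Algorithms built on a convex inf-projection objective with one auxiliary scalar attain it, and for smooth losses they do so at the cost of SGD. Three limitations remain. The one-pass guarantee is in expectation and takes the scale $s$ as input. The algorithm for non-smooth losses runs in polynomial but not linear time. Finally, none of our upper bounds covers non-convex losses.

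\appendix

\section{Proofs in Section~\ref{sec:pre}}\label{app:pre}

\subsection{Proof of Lemma~\ref{lem:phi}}

The first assertions and the upper bound in (i) follow from $\phi'=\tanh$. For $k\ge1$ and $t\ge0$ we have $\tanh(kt)\le k\tanh t$, and integrating gives $\phi(kt)\le k^2\phi(t)$. Hence $\phi(t)\ge\phi(1)t^2$ for $|t|\le1$. Convexity gives $\phi(t)\ge\phi(1)|t|$ for $|t|\ge1$. Since $\phi(1)>2/5$, this proves (i). For (ii),
\[
\phi(t_1+t_2+t_3)\le\tfrac13\textstyle\sum_j\phi(3t_j)\le3\sum_j\phi(t_j).
\]
For (iii), use $|(\log\phi'')'|=2|\tanh|\le2$. \qed

\subsection{Proof of (\ref{eq:energy})}

Translate so that $\min U=U(0)=0$, and set $U=+\infty$ outside $W$. Let $Z(\lambda)=\int e^{-\lambda U}$. By convexity, $\lambda U(w/\lambda)$ is non-increasing in $\lambda>0$. So $\lambda^kZ(\lambda)=\int e^{-\lambda U(w/\lambda)}dw$ is non-decreasing. Its logarithmic derivative at $\lambda=1/T$ is $kT-\E_p[U]$, which is therefore non-negative. \qed

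\section{Proofs in Section~\ref{sec:smooth}}

Write $a=(\nabla l(\theta_*,z),-1)$. Then $\|a\|\le\sqrt2$ and $\nabla f(w_*;z)=(0,1)+\psi'(\rho_*)a$. Let
\[
D_z(w)=f(w;z)-f(w_*;z)-\langle\nabla f(w_*;z),w-w_*\rangle\ge0 .
\]
Optimality of $w_*$ gives $\E D_z(w)\le\Delta(w)$ for $w\in W$. Since $f(\cdot;z)$ is convex and $\Lambda$-smooth on $\bbR^{d+1}$,
\begin{align}\label{eq:coco}
\E\|\nabla f(w;z)-\nabla f(w_*;z)\|^2\le2\Lambda\,\E D_z(w)\le2\Lambda\Delta(w).
\end{align}

\subsection{Proof of Lemma~\ref{lem:growth}}

Put $\rho=\rho(w;z)$ and $t=\langle a,w-w_*\rangle/s$. Convexity of $l$ gives $\rho\ge\rho_*+t$, and
\[
D_z(w)=s\,[\psi(\rho)-\psi(\rho_*)-\psi'(\rho_*)t].
\]
Let $D_\phi(r,r')=\phi(r)-\phi(r')-\phi'(r')(r-r')$, which is also the Bregman divergence of $\psi$. Since $\psi'\ge0$, we may either replace $\rho$ by $\rho_*+t$ or replace $t$ by $\rho-\rho_*$. This gives
\begin{align}\label{eq:two}
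D_z(w)\ge sD_\phi(\rho_*+t,\rho_*)\qquad\text{and}\qquad D_z(w)\ge sD_\phi(\rho,\rho_*).
\end{align}
If $|\rho_*|\le1$, Lemma~\ref{lem:phi}(iii) gives
\[
D_\phi(\rho_*+t,\rho_*)=\int_0^t(t-r)\phi''(\rho_*+r)\,dr\ge e^{-2}\phi(t)\ge\phi(t)/8 .
\]
Taking expectations proves the first claim.

Now suppose $\rho_*>1$; the case $\rho_*<-1$ is symmetric. If $\rho\ge1/2$, then $\phi(\rho)\ge1/10$. If $\rho<1/2$, then
\[
D_\phi(\rho,\rho_*)=\int_\rho^{\rho_*}(r-\rho)\phi''(r)\,dr\ge\phi''(1)\int_{1/2}^1(r-\tfrac12)\,dr\ge\frac1{20}.
\]
By (\ref{eq:two}), it follows that $s\,\mathbf 1\{|\rho_*|>1\}\le20\,[s\phi(\rho)+D_z(w)]$. Take expectations and use $\E[s\phi(\rho)]=\Phi(w)-R(\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Write $e_*=e_{\rm in}+e_{\rm out}$, where the two terms are the centered sample means of $\psi'(\rho_*)\alpha$ and of $\psi'(\rho_*)(a-\alpha)$. We have $\E\|e_{\rm out}\|^2\le8q/b$. So $e_{\rm out}$ contributes at most $\sqrt{40q/b}$ to the expected maximum.

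For $e_{\rm in}$, let $\kappa=1/32$ and $\gamma=32/(\kappa b)$, and define on $\bbR^{d+1}$
\[
\Psi(v)=\kappa\,\E\phi(\langle\alpha,v\rangle)+\frac\gamma2\|v\|^2 .
\]
Let $\Psi^*$ be its convex conjugate. Apply Lemma~\ref{lem:growth} and substitute $v=(w_*-w)/s$, so that $\|v\|^2\le5/s^2$. This yields
\begin{align}\label{eq:conj}
\max_{w\in W}\Big\{\langle e_{\rm in},w_*-w\rangle-\frac14\Delta(w)\Big\}\le s\,\Psi^*(e_{\rm in})+\frac{5\gamma}{2s}.
\end{align}
The function $\Psi$ is $C^2$ and $\gamma$-strongly convex. Hence $\nabla\Psi^*$ is $1/\gamma$-Lipschitz and $\nabla^2\Psi^*(e)=[\nabla^2\Psi(\nabla\Psi^*(e))]^{-1}$. Also $\Psi^*(0)=0$.

Write $e_{\rm in}=\sum_{i=1}^b\zeta_i$, where the $\zeta_i$ are independent and centered, with $\|\zeta_i\|\le4\sqrt2/b$. Let $e_i=\sum_{j\le i}\zeta_j$. Condition on $e_{i-1}$, and put
\[
v=\nabla\Psi^*(e_{i-1}),\qquad H=\nabla^2\Psi(v)=\kappa\,\E[\phi''(\langle\alpha,v\rangle)\alpha\alpha^\top]+\gamma I .
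\]
As $e$ moves along the segment from $e_{i-1}$ to $e_i$, the quantity $\langle\alpha,\nabla\Psi^*(e)\rangle$ changes by at most $8/(\gamma b)\le1/4$, for every value of $\alpha$. By Lemma~\ref{lem:phi}(iii), $\nabla^2\Psi^*(e)\preceq2H^{-1}$ on this segment. Taylor's formula and $\psi'\le2$ give
\[
\E[\Psi^*(e_i)\mid e_{i-1}]\le\Psi^*(e_{i-1})+\E[\zeta_i^\top H^{-1}\zeta_i]\le\Psi^*(e_{i-1})+\frac4{b^2}\E[\alpha^\top H^{-1}\alpha].
\]
Insert $1=\phi''(\langle\alpha,v\rangle)+\tanh^2\langle\alpha,v\rangle$ in the last expectation. We obtain
\[
\E[\alpha^\top H^{-1}\alpha]\le\frac{\operatorname{tr}(H^{-1}(H-\gamma I))}\kappa+\frac2\gamma\,\E\tanh^2\langle\alpha,v\rangle .
\]
The trace is at most $d+1$. Comparing derivatives shows that $t\tanh t-\phi(t)\ge\frac12\tanh^2t$ for all $t$. Therefore
\[
\Psi^*(e_{i-1})=\langle\nabla\Psi(v),v\rangle-\Psi(v)\ge\frac\kappa2\,\E\tanh^2\langle\alpha,v\rangle .
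\]
Since $16/(\kappa\gamma b^2)=1/(2b)$, the last three displays give
\[
\E\Psi^*(e_i)\le\Big(1+\frac1{2b}\Big)\E\Psi^*(e_{i-1})+\frac{4(d+1)}{\kappa b^2}.
\]
Thus $\E\Psi^*(e_{\rm in})\le7(d+1)/(\kappa b)$. Substituting in (\ref{eq:conj}) completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:stage}}

The direction used at step $t$ is $g_t=\nabla\Phi(w_t)+e+\zeta_t$. Here $e=\hat g-\nabla\Phi(\tilde w)$, and $\zeta_t$ has conditional mean zero. By (\ref{eq:coco}), $\E\|\zeta_t\|^2\le4\Lambda(\E\Delta(w_t)+\Delta(\tilde w))$. Convexity and smoothness of $\Phi$, and the projection inequality, give
\begin{align*}
\Delta(w_{t+1})&\le\langle\nabla\Phi(w_t),w_{t+1}-w_*\rangle+\frac\Lambda2\|w_{t+1}-w_t\|^2,\\
2\eta\langle g_t,w_{t+1}-w_*\rangle&\le\|w_t-w_*\|^2-\|w_{t+1}-w_*\|^2-\|w_{t+1}-w_t\|^2 .
\end{align*}
Combine these with $\langle\zeta_t,w_t-w_{t+1}\rangle\le\eta\|\zeta_t\|^2+\|w_{t+1}-w_t\|^2/(4\eta)$ and $\eta\le1/(2\Lambda)$:
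\[
\Delta(w_{t+1})\le\frac{\|w_t-w_*\|^2-\|w_{t+1}-w_*\|^2}{2\eta}+\langle\zeta_t,w_*-w_t\rangle+\eta\|\zeta_t\|^2+\langle e,w_*-w_{t+1}\rangle .
\]
Let $\bar\Delta=\frac1b\sum_{t=1}^b\E\Delta(w_{t+1})$. Then $\E\Delta(\bar w)\le\bar\Delta$ and $\frac1b\sum_{t=1}^b\E\Delta(w_t)\le\bar\Delta+\Delta(\tilde w)$. Averaging over $t$ and using $4\eta\Lambda=1/32$,
\begin{align}\label{eq:stage}
\bar\Delta\le\frac{320\Lambda}b+\frac{\bar\Delta}{32}+\frac{\Delta(\tilde w)}{16}+\E\langle e,w_*-\bar w\rangle .
\end{align}
Form $e_*$ from the batch that defines $\hat g$. By (\ref{eq:coco}), $\E\|e-e_*\|^2\le2\Lambda\Delta(\tilde w)/b$. Hence
\[
\E\langle e-e_*,w_*-\bar w\rangle\le\sqrt{10\Lambda\Delta(\tilde w)/b}\le\frac{\Delta(\tilde w)}{16}+\frac{40\Lambda}b .
\]
By Lemma~\ref{lem:noise} and $1/s\le\Lambda$,
\[
\E\langle e_*,w_*-\bar w\rangle\le\frac{\bar\Delta}4+C\,\frac{\Lambda+ds}b+C\sqrt{\frac qb}.
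\]
Substituting in (\ref{eq:stage}) gives $\frac12\bar\Delta\le\frac18\Delta(\tilde w)+C(\Lambda+ds)/b+C\sqrt{q/b}$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

With $K=\lfloor\log_2n\rfloor-2$ stages, the algorithm uses $2^{K+2}-4\le n$ samples, and $2^K>n/8$. The initial gap is at most $5$, and $\Lambda+ds\ge1$. Unroll Proposition~\ref{prop:stage}. The contraction factor is $1/4$ while $b$ only doubles, so the final point $\hat w$ satisfies
\[
\E\Delta(\hat w)\le C\,\frac{\Lambda+ds}n+C\sqrt{\frac qn}\le C'\,\frac{\Lambda+ds}n+\frac{sq}{40}.
\]
The second step uses Young's inequality and $1/s\le\Lambda$. By Lemma~\ref{lem:growth},
\[
\frac{sq}{40}\le\frac12\,\E[\Phi(\hat w)-R(\hat\theta)+\Delta(\hat w)].
\]
Rearranging,
\[
\E R(\hat\theta)-\Phi(w_*)=\E\Delta(\hat w)-\E[\Phi(\hat w)-R(\hat\theta)]\le2C'\,\frac{\Lambda+ds}n .
\]
Finally, $\Phi(w_*)\le\Phi((u,R(u)))\le R(u)+V(u)/(2s)$ for every $u\in\Theta$. This proves the first claim. For the stated $s$, both $(\sigma^2+1/n)/s$ and $ds/n$ equal $\sqrt{d(n\sigma^2+1)}/n$, which proves the second. \qed

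\section{Proofs in Section~\ref{sec:nonsmooth}}

\subsection{Proof of Lemma~\ref{lem:margin}}

Fix $w\in W$ and put
\[
X=\sum_ix_i,\quad P=\sum_i\phi(\rho_i),\quad A=\sum_i\phi(a_i),\quad Q=A+\frac{\mu+U_S(w)-\min U_S}s .
\]
The point $w_u=(u,R(u))$ lies in $W$, and $\|w_u\|^2\le2$. Moreover
\[
U_S(w)-U_S(w_u)=s(X+P-A)+\frac\mu2(\|w\|^2-\|w_u\|^2).
\]
Hence $X+P\le Q$. Since $P\ge0$ and $Q\ge A\ge0$, this gives
\begin{align}\label{eq:XPA}
P\le Q-X,\qquad|X|\le2Q-X,\qquad A\le Q .
\end{align}
The number $h=x_i-\rho_i+a_i=(y-R(u))/s$ does not depend on $i$. Average this identity over $i$, and apply Lemma~\ref{lem:phi}(i)--(ii) and Jensen's inequality. We get $t\phi(h)\le3(|X|+P+A)$. Applying Lemma~\ref{lem:phi}(ii) to $x_i=h+\rho_i-a_i$ then gives
\[
\sum_i\phi(x_i)\le3(t\phi(h)+P+A)\le9|X|+12P+12A .
\]
By (\ref{eq:XPA}),
\[
\sum_i(\phi(x_i)+\phi(\rho_i))\le9|X|+13P+12A\le43Q-22X .
\]
So $X+\frac1{22}\sum_i(\phi(x_i)+\phi(\rho_i))\le2Q$ at every $w$. Integrate against $p_S$ and use (\ref{eq:energy}) with $k=d+1$. \qed

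\subsection{Proof of Lemma~\ref{lem:delete}}

We remove $z_i$ gradually, as in Catoni's analysis of Gibbs estimators \cite{Cat04}. For $\tau\in[0,1]$, let
\[
p_\tau\propto\exp\big(-(U_S-\tau f(\cdot;z_i))/T\big).
\]
Then $p_0=p_S$ and $p_1=p_{S\setminus i}$. If $\mu>0$, every $p_\tau$ satisfies (\ref{eq:poincare}). For bounded $g$,
\begin{align}\label{eq:deriv}
\frac d{d\tau}\E_\tau[g]=\frac1T\Cov_\tau\big(g,f(\cdot;z_i)\big)=\frac sT\Cov_\tau\big(g,\ x_i+\phi(\rho_i)\big).
\end{align}

(a) The function $\chi(x_i)$ is $2/s$-Lipschitz, and $f(\cdot;z_i)$ is $\sqrt5$-Lipschitz. By Cauchy--Schwarz and (\ref{eq:poincare}), the derivative of $\E_\tau[\chi(x_i)]$ is at most $2\sqrt5/(\mu s)\le5/(\mu s)$.

(b) We claim that
\begin{align}\label{eq:clip}
\Var_\tau(g)\le6\,\E_\tau\min\{g^2,1\}\qquad\text{for }g\in\{x_i,\rho_i\}.
\end{align}
If $s\ge1$, this is clear because $|g|\le1$. Otherwise $T/\mu=s^2$. Let $\bar g$ be $g$ clipped to $[-1,1]$. Almost everywhere, $\|\nabla(g-\bar g)\|^2\le2s^{-2}\,\mathbf 1\{|g|>1\}$. So (\ref{eq:poincare}) gives $\Var_\tau(g-\bar g)\le2\Pr_\tau(|g|>1)$. Therefore
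\[
\Var_\tau(g)\le2\E_\tau[\bar g^2]+4{\textstyle\Pr_\tau}(|g|>1),
\]
which proves (\ref{eq:clip}).

Let $\nu=\min\{x_i^2,1\}+\min\{\rho_i^2,1\}\in[0,2]$ and $M(\tau)=\E_\tau[\nu]$. Since $\phi$ is $1$-Lipschitz and $\chi$ is $2$-Lipschitz,
\[
\Var_\tau(x_i+\phi(\rho_i))\le12M,\qquad\Var_\tau(\chi(x_i))\le24M,\qquad\Var_\tau(\nu)\le2M .
\]
With $\kappa=s/T=1/2000$, identity (\ref{eq:deriv}) now gives
\[
M'\le5\kappa M,\qquad\frac d{d\tau}\E_\tau[\chi(x_i)]\le17\kappa M .
\]
By Gr\"onwall's inequality, $\mathcal D_i\le17\kappa e^{5\kappa}M(0)$. By Lemma~\ref{lem:phi}(i), $M(0)\le\frac52\E_{p_S}[\phi(x_i)+\phi(\rho_i)]$. It remains to note that $42.5\,\kappa e^{5\kappa}<1/44$. \qed

\subsection{Proof of Proposition~\ref{prop:loo}}

Lemma~\ref{lem:delete} gives
\[
\E_{p_{S\setminus i}}[\chi(x_i)]\le\E_{p_S}\Big[x_i+\frac{\phi(x_i)+\phi(\rho_i)}{22}\Big]+\frac\omega s .
\]
The function $\chi$ is convex and increasing, so $\chi(x_i)$ is convex in $\theta$. By Jensen's inequality, the left side is at least $\chi(\xi_i/s)$. Since $|\xi_i|\le1$, Lemma~\ref{lem:phi}(i) gives
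\[
s\chi(\xi_i/s)\ge\xi_i+\frac1{110}\min\{\xi_i^2/s,|\xi_i|\}\ge\xi_i+\frac{\xi_i^2}B .
\]
Sum over $i$ and apply Lemma~\ref{lem:margin}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The argument works for any sample size $n\ge2$. Let $\beta_0=\log(3/\delta)\le2\beta$. For $m<t\le2m$, put
\[
\theta_t=\theta_{(z_1,\dots,z_{t-1})},\qquad\xi_t=l(\theta_t,z_t)-l(u,z_t),\qquad Y_t=\xi_t+\frac{\xi_t^2}{2B}.
\]
Then $Y_t^2\le2\xi_t^2\le2$. We will use $e^v\le1+v+v^2$ for $|v|\le1$. Define
\[
\Gamma=\frac2m\Big(\sum_{i=1}^{2m}s\,\phi(a_i)+\mu+(d+1)T\Big)+\omega .
\]

\paragraph{Backward martingale.}
Let $\mathcal G_t$ be the $\sigma$-field of events that are invariant under permutations of $z_1,\dots,z_t$. Then $\mathcal G_t\subset\mathcal G_{t-1}$, the variable $Y_t$ is $\mathcal G_{t-1}$-measurable, and $\Gamma$ is $\mathcal G_{2m}$-measurable. Conditioning on $\mathcal G_t$ averages over which of the first $t$ samples comes last. So Proposition~\ref{prop:loo} gives $\E[\xi_t+\xi_t^2/B\mid\mathcal G_t]\le\Gamma$. For $\lambda=1/(4B)$,
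\[
\E[e^{\lambda Y_t}\mid\mathcal G_t]\le1+\lambda\,\E[Y_t+2\lambda\xi_t^2\mid\mathcal G_t]=1+\lambda\,\E[\xi_t+\xi_t^2/B\mid\mathcal G_t]\le e^{\lambda\Gamma}.
\]
Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_{2m}$ gives $\E\exp(\lambda\sum_t(Y_t-\Gamma))\le1$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{align}\label{eq:back}
\sum_tY_t\le m\Gamma+4B\beta_0 .
\end{align}

\paragraph{Forward martingale.}
Let
\[
J(\theta)=R(\theta)-R(u)+\frac1{4B}\E_z[(l(\theta,z)-l(u,z))^2].
\]
This function is convex, because $v+v^2/(4B)$ is convex and increasing on $[-1,1]$. For $\lambda=1/(8B)$,
\[
\E[e^{-\lambda Y_t}\mid z_1,\dots,z_{t-1}]\le1-\lambda\,\E[Y_t-2\lambda\xi_t^2\mid z_1,\dots,z_{t-1}]=1-\lambda J(\theta_t)\le e^{-\lambda J(\theta_t)} .
\]
So, with probability at least $1-\delta/3$,
\begin{align}\label{eq:forward}
mJ(\hat\theta)\le\sum_tJ(\theta_t)\le\sum_tY_t+8B\beta_0 .
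\end{align}

\paragraph{The comparator term.}
The variables $Z_i=s\phi(a_i)$ are independent. By Lemma~\ref{lem:phi}(i), they lie in $[0,1]$ and have mean at most $\sigma^2/(2s)$. Hence $\E e^{Z_i}\le1+2\E Z_i\le e^{\sigma^2/s}$. So $\sum_{i\le2m}Z_i\le2m\sigma^2/s+\beta_0$ with probability at least $1-\delta/3$.

Combining this with (\ref{eq:back}) and (\ref{eq:forward}), we find that with probability at least $1-\delta$,
\begin{align}\label{eq:master}
J(\hat\theta)\le C\Big(\frac{\sigma^2}s+\frac{\mu+dT}n+\omega+\frac{(1+s)\beta}n\Big).
\end{align}

\paragraph{The two settings.}
In setting I we have $\omega=0$. The right side of (\ref{eq:master}) is at most a constant times
\[
\frac{n\sigma^2+1}{ns}+\frac{s(d+\beta)}n+\frac\beta n=\frac{2\sqrt{(n\sigma^2+1)(d+\beta)}+\beta}n\le C\eps_\delta(\sigma).
\]
In setting II it is at most a constant times
\[
\frac1{\sqrt n}+\frac{\sqrt{(n\sigma^2+1)\beta}+\beta}n\le C\eps_\delta(\sigma).
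\]
This proves the theorem. The same computation shows that in both settings
\begin{align}\label{eq:B}
B\beta/n\le C\eps_\delta(\sigma).
\end{align}
\qed

\subsection{Proof of Corollary~\ref{cor:adaptive}}

Let $\beta'=\log(2/\delta')$, and let $\hat\theta_0,\dots,\hat\theta_K$ be the candidates. Condition on the first half of the data. By Theorems 4, 3 and 10 of \cite{MP09}, each of the following holds at a given candidate with probability at least $1-\delta'$:
\[
R\le\bar l+\sqrt{\frac{2\widehat V\beta'}{n'}}+\frac{7\beta'}{3(n'-1)},\qquad
\bar l\le R+\sqrt{\frac{2V\beta'}{n'}}+\frac{\beta'}{3n'},\qquad
\sqrt{\widehat V}\le\sqrt V+\sqrt{\frac{2\beta'}{n'-1}} .
\]
If they hold at all candidates, the selection rule gives, for every $k$,
\[
R(\hat\theta)\le R(\hat\theta_k)+C\sqrt{V(\hat\theta_k)\beta'/n}+C\beta'/n .
\]
Fix $u$, and choose $k$ with $\sqrt{V(u)}\le2^{-k}\le2\sqrt{V(u)}+1/n$. Then $\eps_{\delta'}(2^{-k})\le C\eps_{\delta'}(\sqrt{V(u)})$. Halving $n$ changes $\eps_{\delta'}$ by at most a constant factor.

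Put $N=\E_z[(l(\hat\theta_k,z)-l(u,z))^2]$, and let $B$ be the constant of the $k$-th run. Then
\[
\sqrt{V(\hat\theta_k)}\le\sqrt{V(u)}+\sqrt N,\qquad C\sqrt{N\beta'/n}\le\frac N{4B}+\frac{C^2B\beta'}n .
\]
Theorem~\ref{thm:main} for the $k$-th run, together with (\ref{eq:B}), now gives $R(\hat\theta)\le R(u)+C\eps_{\delta'}(\sqrt{V(u)})$. The failure probability is at most $3(K+1)\delta'+\delta'\le\delta$. The constant does not depend on $u$, so we may take $u$ to be a deterministic minimizer of the right side. \qed

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use one family of instances, with parameters $k\le d$, $a\in[0,1/3]$ and $\pi,\gamma\in(0,1]$. A sample is either a blank $\emptyset$ or a pair $(j,b)\in\{1,\dots,k\}\times\{\pm1\}$. The losses are
\[
l(\theta,\emptyset)=\frac13,\qquad l(\theta,(j,b))=\frac13+a\Big(\frac1{\sqrt k}-b\,\theta_j\Big).
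\]
They satisfy Assumption~\ref{ass}. For $v\in\{\pm1\}^k$, the law $P_v$ returns a blank with probability $1-\pi$. Otherwise it draws $j$ uniformly and sets $b=v_j$ with probability $(1+\gamma)/2$.

The risk is minimized at $u_v=v/\sqrt k$, padded with zeros. We have $V(u_v)=0$ if $\gamma=1$, and $V(u_v)\le a^2/k$ if $\pi=1$. Let $H$ be the fraction of indices $j\le k$ with $\operatorname{sign}\hat\theta_j\ne v_j$, where $\operatorname{sign}0=1$. Since $\|\hat\theta\|\le1$,
\begin{align}\label{eq:hamming}
R(\hat\theta)-R(u_v)=\frac{\pi a\gamma}{\sqrt k}(1-\langle u_v,\hat\theta\rangle)\ge\frac{\pi a\gamma}{2\sqrt k}\|\hat\theta-u_v\|^2\ge\frac{\pi a\gamma}{2\sqrt k}\,H .
\end{align}
If $\pi=1$, $\gamma\le1/2$ and $v,v'$ differ in one coordinate, then
\[
\mathrm{KL}(P_v^n\|P_{v'}^n)=\frac{n\gamma}k\log\frac{1+\gamma}{1-\gamma}\le\frac{3n\gamma^2}k .
\]
Any test between two equally likely laws has error probability at least $\frac12(1-\sqrt{\mathrm{KL}/2})$, and also at least $\frac14e^{-\mathrm{KL}}$ \cite[Chapter 2]{Tsy09}. We draw $v$ uniformly and consider four choices of the parameters. In each of them $V(u_v)\le\sigma^2$.

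\begin{enumerate}
\item Take $k=\min\{d,n\}$, $\pi=k/(2n)$, $\gamma=1$, $a=1/3$. Each index is unobserved with probability $(1-\frac1{2n})^n\ge1/2$. So $\E H\ge1/4$, and hence $\Pr(H\ge1/8)\ge1/7>\delta$. On this event the excess risk is at least $c\sqrt k/n$ by (\ref{eq:hamming}).

\item Take $k=\min\{d,n\}$, $\pi=1$, $\gamma=\frac14\sqrt{k/n}$, $a=\min\{1/3,\sigma\sqrt k\}$. Then $\mathrm{KL}\le3/16$, so again $\E H\ge1/4$. With probability at least $1/7$, the excess risk is at least $c\min\{1,\sigma\sqrt k\}/\sqrt n$.

\item Take $k=1$, $\pi=\beta/(4n)$, $\gamma=1$, $a=1/3$. All samples are blank with probability at least $e^{-2\pi n}=\sqrt\delta$. So $\Pr(H=1)\ge\sqrt\delta/2>\delta$. On this event the excess risk is at least $c\beta/n$.

\item Take $k=1$, $\pi=1$, $\gamma=\sqrt{\beta/(12n)}$, $a=\sigma/3$. Then $\mathrm{KL}\le\beta/4$, so $\Pr(H=1)\ge\delta^{1/4}/4>\delta$. On this event the excess risk is at least $c\sigma\sqrt{\beta/n}$.
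\end{enumerate}

Each probability bound holds on average over $v$, and hence for some fixed $v$. The larger of the bounds in cases 1 and 2 is at least $c\min\{1/\sqrt n,\ \sigma\sqrt{d/n}+\sqrt d/n\}$; when $d\ge n$, case 1 alone gives this. That proves the claim in expectation. The largest of the four bounds is at least $c\,\eps_\delta(\sigma)$, which proves the first claim. \qed

\subsection{Proof of Theorem~\ref{thm:existing}}

\paragraph{The instance.}
Let $k=\lfloor d/13\rfloor$ and $[k]=\{1,\dots,k\}$. There are unit vectors $c_A\in\bbR^{12k}$, indexed by $A\subseteq[k]$, with $\langle c_A,c_{A'}\rangle\le1/2$ for $A\ne A'$. Indeed, for random normalized sign vectors, Hoeffding's inequality bounds the failure probability by $4^ke^{-3k/2}<1$. Define, padding with zeros,
\[
p_A=\frac1{\sqrt2}\Big(\frac{\mathbf 1_A}{\sqrt k},\,c_A\Big)\in\Theta,\qquad\mathcal K=\operatorname{conv}\{p_A:A\subseteq[k]\},\qquad\mathcal K_j=\operatorname{conv}\{p_A:j\in A\}.
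\]
The sample equals each $j\in[k]$ with probability $1/(4n)$, and is a blank otherwise. With $\eta=1/(48n)$, the losses are
\[
5\,l(\theta,\emptyset)=\dist(\theta,\mathcal K)+\eta\Big(1+\frac1{\sqrt k}\sum_{i=1}^k\theta_i\Big),\qquad
5\,l(\theta,j)=5\,l(\theta,\emptyset)+\dist(\theta,\mathcal K_j).
\]
They satisfy Assumption~\ref{ass}.

\paragraph{The minimizers.}
Let $A\subseteq[k]$, and let $\pi_j>\eta$ for $j\in A$. We claim that $p_A$ is the unique minimizer of
\[
G(\theta)=5\,l(\theta,\emptyset)+\sum_{j\in A}\pi_j\dist(\theta,\mathcal K_j).
\]
If $\theta\notin\mathcal K$, projecting onto $\mathcal K$ strictly decreases $l(\theta,\emptyset)$, because $\eta<1$. It does not increase the distance to any $\mathcal K_j\subseteq\mathcal K$. So we may assume $\theta\in\mathcal K$.

Then $q_j=\sqrt{2k}\,\theta_j$ lies in $[0,1]$ for $j\le k$, and $\dist(\theta,\mathcal K_j)\ge(1-q_j)/\sqrt{2k}$. Therefore
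\[
\sqrt{2k}\,\big(G(\theta)-G(p_A)\big)\ge\sum_{j\in A}\Big(\pi_j-\frac\eta{\sqrt k}\Big)(1-q_j)+\frac\eta{\sqrt k}\sum_{j\notin A}q_j .
\]
The right side is positive unless $(q_j)_j=\mathbf 1_A$. Since $\mathbf 1_A$ is an extreme point of the cube, that equality forces $\theta=p_A$. This proves the claim.

With $A=[k]$ and $\pi_j=1/(4n)$, the claim shows that $u=p_{[k]}$ minimizes the risk. This point lies in every $\mathcal K_j$, so $V(u)=0$.

Now let $A$ be the set of observed indices, and let $\pi_j\ge1/n$ be their frequencies. The claim shows that $p_A$ is the unique minimizer of the empirical risk. All sample losses at $p_A$ are equal. So $\Omega$ equals the empirical risk at $p_A$, and it is at least the empirical risk everywhere. Hence $p_A$ is the unique minimizer for every $\Omega$.

\paragraph{The excess risk.}
We have $\E|A|\le k/4$, so $|A|\le k/2$ with probability at least $1/2$. For $j\notin A$, every vertex of $\mathcal K_j$ differs from $p_A$. Taking inner products with the unit vector $(0,c_A)$ gives $\dist(p_A,\mathcal K_j)\ge\frac1{2\sqrt2}\ge\frac13$. Thus, when $|A|\le k/2$,
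\[
5\,(R(p_A)-R(u))\ge\frac k2\cdot\frac1{4n}\cdot\frac13-\eta\ge\frac k{48n}.
\]
Since $k\ge d/26$, the theorem follows. \qed

\end{document}
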